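\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Sample-Path Optimal Information Updating for a Scalar
Gauss--Markov Process with In-Order Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Abstract}
A network node queues noisy, time-stamped measurements of a scalar Gauss--Markov process and forwards them to an estimator over an unreliable link. It chooses packets by their time stamps and noise variances, without reading the measured values. Singh, Kamath and Kumar proposed an index rule for a stable process and a filter with a bounded constant gain, and left open the joint design of filter and scheduler. We solve the joint problem when packets reach the node in the order of their time stamps. The Kalman filter, together with the rule that sends the packet of largest \emph{conditional} value of information, minimizes the mean squared error at every time, on every realization of the arrivals and the channel. This holds for stable and unstable processes, for every buffer size, and against schedulers that know the future. For out-of-order arrivals and an infinite buffer, the rule is within a factor $2$ of optimal, and this factor is tight. We also determine exactly when the earlier constant-gain rule is optimal among causal non-idling policies on an i.i.d.\ link, and thereby correct the condition originally given for it.

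\section{Introduction}\label{sec:intro}
Real-time monitoring systems often collect measurements from sensors of unequal quality and carry them over a link that cannot deliver all of them promptly. The Age of Information~\cite{kaul} favors the newest measurement. An older measurement from a better sensor may, however, say more about the present state.

Singh, Kamath and Kumar~\cite{skk} studied this trade-off for the process $x(t+1)=ax(t)+w(t)$ and a linear filter with constant gain $K$. They gave each packet an index that depends on its age and its noise variance. Their main theorem states that serving packets in index order minimizes the expected cumulative squared error, provided that
\begin{equation}\label{eq:skk}
|a|<1,\qquad |a(1-K)|<1,\qquad K\le (1-a^2)/a^2 .
\end{equation}
The first open problem in their conclusion is to optimize the filter and the scheduler together. A good filter remembers what it has received, so the worth of a packet depends on the earlier deliveries. A packet that is best now may also be made redundant by later arrivals. Can a simple rule still be optimal?

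We show that it can. Throughout, the process is scalar, packets are forwarded unaltered, and scheduling decisions do not depend on the measured values. Our results are as follows.
\begin{enumerate}
\item Suppose that packets arrive at the node in time-stamp order, as happens when sources hand over their measurements immediately. Then it is optimal to use the Kalman filter and to send the packet that most reduces its present error variance (Theorem~\ref{th:main}). None of the conditions~\eqref{eq:skk} is needed. The comparison is with all estimators and all schedulers, including non-causal ones. It holds at each time and on each arrival and channel path, for any buffer size. Each queue operation takes logarithmic time.
\item With arbitrary arrivals and an infinite buffer, the same rule has at most twice the optimal mean squared error at each time. The factor is tight for this rule, and a policy that is optimal at all times need not exist (Theorem~\ref{th:two}).
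\item We settle when the rule of~\cite{skk} is optimal in its own setting: a constant gain, causal non-idling policies, and an i.i.d.\ link of reliability $p>0$ (Theorem~\ref{th:gain}). Let $aK\neq0$. For the variance recursion analyzed in~\cite{skk}, the rule is optimal for all horizons and arrivals if and only if $pa^2K(2-K)\le\max\{1-a^2,0\}$. For the actual squared error, this is so if and only if $K=1$ and $a^2\le 1/(1+p)$. In particular, \eqref{eq:skk} is not sufficient in either case.
\end{enumerate}
We also show that when several processes with in-order arrivals share the link, our rule can be used inside each queue without loss, however the link is shared (Theorem~\ref{th:multi}).

\section{Related Works}
For the age metric, serving the most recently generated packet is optimal in a sample-path sense in several queueing models~\cite{bedewy}. Theorem~\ref{th:main} gives a guarantee of the same kind for the estimation error with noisy sensors. The mutual information between the state and the received data was proposed as a measure of freshness in~\cite{suncyr}, and as a value of information for noisy observations in~\cite{wang}. Our index ranks packets in the same way as the increment of this quantity. The filter we use is the standard one for delayed and dropped packets~\cite{schenato}.

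The closest follow-up to~\cite{skk} that we know of is by Ma and Zhou~\cite{mazhou}. They observed that the analysis in~\cite{skk} omits the correlation between the estimation error and past process noise, and derived the corrected error. For an error-free link they proposed a scheduler based on sliding-window dynamic programming. The negative part of Theorem~\ref{th:gain}(b) rests on their observation. Receivers that store several packets are studied in~\cite{chakraborty}, where a scheduler is obtained by Lagrangian relaxation.

For vector systems, sensor selection for Kalman filtering is hard to approximate~\cite{ye}, and guarantees for greedy selection are typically approximate~\cite{chamon}. An exact result is due to Ribeiro, Riedi and Baraniuk~\cite{ribeiro}. They showed by a concavity argument that water-filling finds the best $k$ leaves for estimating the root of an independent innovations tree. Lemma~\ref{lem:static} adapts their argument. Their problem has one target and a fixed pool of measurements. In ours the target moves, the pool is revealed online, and deliveries and discards are irrevocable. The upper bound in Theorem~\ref{th:two} uses the classical analysis of the locally greedy algorithm~\cite{fnw}.

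\section{Setup}\label{sec:setup}
\emph{Process and Packets}: The process is
\[
x(t+1)=ax(t)+w(t),\qquad t=0,1,\ldots,T-1,
\]
where $a\ne0$, $x(0)\sim N(0,P_0)$ and $w(t)\sim N(0,\sigma^2)$, with $P_0,\sigma^2>0$. There are finitely many sources. Each has a fixed noise variance and generates at most one packet at each time. A packet $\psi$ with time stamp $t_\psi\ge0$ carries
\[
y_\psi=x(t_\psi)+\sigma_\psi w_\psi,\qquad w_\psi\sim N(0,1),\quad \sigma_\psi>0 .
\]
The variables $x(0)$, $w(t)$ and $w_\psi$ are independent. We call $(t_\psi,\sigma_\psi)$ the \emph{header} of $\psi$, and write $h_\psi:=\sigma_\psi^{-2}$ and $h(S):=\sum_{\psi\in S}h_\psi$.

\emph{Network Node}: The buffer has size $B\in\{1,2,\ldots,\infty\}$ and is initially empty. Each slot $t\in[1,T-1]$ has three steps.
\begin{enumerate}
\item A set of packets with stamps at most $t$ arrives.
\item The node may discard packets, and must retain at most $B$. The retained set is $Q(t)$.
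\item The node may transmit one packet $u(t)\in Q(t)$. If the link state $C(t)\in\{0,1\}$ equals $1$, the packet is delivered, acknowledged and removed. Otherwise it stays in the queue.
\end{enumerate}
Let $S(t)$ be the set of packets delivered before slot $t$. Arrivals are \emph{in order} if no packet arrives in a later slot than a packet with a strictly larger stamp. This allows arbitrary delays on a common first-in first-out path to the node. It places no restriction on the order of transmission.

Let $\omega$ collect the arrival times, the headers, the link states and any randomization used by the node. We assume that $\omega$ is independent of the Gaussian variables; its law is otherwise arbitrary. A \emph{policy} makes its decisions as functions of $\omega$. It may therefore know the future arrivals and link states, but it cannot signal the values $y_\psi$ through its choices. A policy is \emph{causal} if it uses only the arrivals and acknowledgements seen so far, and independent randomization.

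\emph{Filtering}: An \emph{estimator} $\hat x(t)$ is any function of $\omega$ and $\{y_\psi:\psi\in S(t)\}$. Its error is $e(t):=x(t)-\hat x(t)$. By the \emph{Kalman filter} we mean the conditional mean of $x(t)$. It is computed by running the Kalman recursion over the delivered packets, sorted by stamp. The cost considered in~\cite{skk} is
\begin{equation}\label{eq:cost}
J:=\E\sum_{t=1}^T e^2(t).
\end{equation}

\section{An Index Based on Conditional Value of Information}
For a fixed set $S$ of packets with stamps at most $t$, define the precision
\[
F_t(S):=1/\operatorname{Var}\big(x(t)\mid y_\psi,\ \psi\in S\big),
\]
and let $\phi(z):=z/(a^2+\sigma^2z)$. The map $\phi$ is strictly increasing and concave on $(0,\infty)$. The prediction and measurement steps of the Kalman recursion read
\begin{align}
F_{t+1}(S)&=\phi(F_t(S)),\label{eq:predict}\\
F_t(S\cup\{\psi\})&=F_t(S)+h_\psi\qquad\text{if } t_\psi=t,\ \psi\notin S.\label{eq:measure}
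\end{align}

\emph{The Last Slot}: In slot $T-1$, the best packet to send to a Kalman filter maximizes $F_T(S(T-1)\cup\{\psi\})$. By~\eqref{eq:predict}, it equivalently maximizes $F_{T-1}(S(T-1)\cup\{\psi\})$. This suggests the index
\[
V_\psi(t):=F_t(S(t)\cup\{\psi\})-F_t(S(t)),
\]
which we call the \emph{conditional value of information} (VoI) of $\psi$. To decide on discards as well, we rank the entire queue.

\begin{definition}[VoI Policy]
Let $S,Q$ be disjoint sets of packets with stamps at most $t$. An ordering $\psi_1,\ldots,\psi_n$ of $Q$ is a \emph{greedy list} for $(S,Q)$ if each $\psi_k$ maximizes $F_t(S\cup\{\psi_1,\ldots,\psi_{k-1},\psi\})$ over $\psi\in Q\setminus\{\psi_1,\ldots,\psi_{k-1}\}$. After the arrivals of slot $t$, the VoI policy $\pi^\star$ forms a greedy list of the packets it holds, with $S=S(t)$. It keeps the first $\min\{B,n\}$ of them and transmits the first, if there is one. Ties are broken by any causal rule.
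\end{definition}

This policy is causal, and uses neither the horizon nor the law of $\omega$. By~\eqref{eq:predict}, whether a list is greedy does not depend on $t$, as long as $t$ is at least every stamp in $S\cup Q$.

\begin{lemma}\label{lem:static}
Let $\psi_1,\ldots,\psi_n$ be a greedy list for $(S,Q)$, and put $L_k:=F_t(S\cup\{\psi_1,\ldots,\psi_k\})$. The increments $L_k-L_{k-1}$ are nonnegative and nonincreasing in $k$, and
\[
L_k=\max\{F_t(S\cup R):R\subseteq Q,\ |R|\le k\},\qquad 0\le k\le n .
\]
\end{lemma}
\begin{proof}
Additional observations cannot lower the precision. So the increments are nonnegative, and it suffices to consider $|R|=k$.

We use induction on $t$. For a set $X$ of packets, let $X^0$ consist of those with stamp $t$, and $X^-$ of the older ones. By~\eqref{eq:predict} and~\eqref{eq:measure}, for $R\subseteq Q$,
\begin{equation}\label{eq:split}
F_t(S\cup R)=f(R^-)+h(S^0)+h(R^0),\qquad
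f(R^-):=\phi\big(F_{t-1}(S^-\cup R^-)\big).
\end{equation}
For $t=0$ there are no older packets and $f$ is the constant $1/P_0$. The argument below then needs no induction hypothesis.

By~\eqref{eq:split}, the members of $Q^0$ appear in the list in order of their precisions $\gamma_1\ge\gamma_2\ge\cdots$. Since $\phi$ is strictly increasing, the members of $Q^-$ appear in an order that is a greedy list for $(S^-,Q^-)$ at time $t-1$. Let $\alpha_1,\alpha_2,\ldots$ be the increments of $f$ along this sublist. An increasing concave function of a concave sequence is a concave sequence. The induction hypothesis therefore gives $\alpha_1\ge\alpha_2\ge\cdots$, and
\[
f(R^-)\le f(\emptyset)+\alpha_1+\cdots+\alpha_j\qquad\text{whenever }|R^-|=j .
\]

Suppose that $j$ members of $Q^-$ and $i$ members of $Q^0$ have been listed. The best increments available from the two groups are $\alpha_{j+1}$ and $\gamma_{i+1}$, and the list takes the larger of those that exist. Hence the increments of $L$ are the two sequences merged in nonincreasing order, and $L_k-L_0$ is the sum of their $k$ largest terms. If $|R|=k$ and $|R^-|=j$, then~\eqref{eq:split} gives
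\[
F_t(S\cup R)\le L_0+\sum_{l\le j}\alpha_l+\sum_{l\le k-j}\gamma_l\le L_k.\qedhere
\]
\end{proof}

The indices of different packets are coupled. Even so, the node can keep a single ordered queue, as in~\cite{skk}. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:impl}
With in-order arrivals, a greedy list can be maintained without ever changing the relative order of queued packets. With $n$ packets in the list, each arrival, delivery or discard takes $O(\log(n+2))$ arithmetic operations. A further $O(T)$ operations are needed over the whole horizon.
\end{lemma}

A fixed priority between kinds of packets can lose an unbounded factor, even with the Kalman filter.

\begin{example}
Let $a=\sigma^2=1$ and $P_0=n^2$, and let the link always succeed. In slot $n$, the node receives $k\ge2$ old packets with stamp $0$ and variance $1$, and $k$ fresh packets with stamp $n$ and variance $n\sqrt k$. If $S$ has $i$ old and $j$ fresh packets, then
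\[
F_n(S)=\frac{1}{n+(n^{-2}+i)^{-1}}+\frac{j}{n\sqrt k}.
\]
Thus $nF_{n+l}(S)\to\min\{i,1\}+j/\sqrt k$ as $n\to\infty$, for $0\le l\le k$. In this limit $\pi^\star$ attains $1$ after one delivery, and $1+(k-1)/\sqrt k\ge\sqrt k$ after $k$ deliveries. Sending the fresh packets first gives only $1/\sqrt k$ after one delivery. Sending the old packets first, as the index of~\cite{skk} does, gives only $1$ after $k$ deliveries. Each priority therefore loses a factor of at least $\sqrt k$ in mean squared error at some time.
\end{example}

\section{Optimality of the VoI Policy}
Comparing the current precision of two policies is not enough for an induction, because the policy that is behind may have saved better packets. We compare instead what each could attain with $k$ further deliveries, for all $k$ at once. For a delivered set $S$ and a queue $Q$ with stamps at most $s$, define the \emph{profile}
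\[
\Phi_s(k):=\max\{F_s(S\cup R):R\subseteq Q,\ |R|\le k\},\qquad k=0,1,2,\ldots
\]

\begin{lemma}\label{lem:profile}
Let $\Phi$ and $\Phi'$ be the profiles before and after an event, and suppose that all stamps in $S\cup Q$ before the event are at most $s$.
\begin{enumerate}
\item[(i)] If a packet $\psi$ with stamp $r\ge s$ joins the queue, then $\Phi'_r(0)=\phi^{r-s}(\Phi_s(0))$ and
\[
\Phi'_r(k)=\max\big\{\phi^{r-s}(\Phi_s(k)),\ \phi^{r-s}(\Phi_s(k-1))+h_\psi\big\},\qquad k\ge1,
\]
where $\phi^j$ is the $j$-fold iterate of $\phi$.
\item[(ii)] After a discarding step, $\Phi'_s(k)\le\Phi_s(\min\{k,B\})$.
\item[(iii)] After a transmission step with $C(t)=1$, $\Phi'_s(k)\le\Phi_s(k+1)$.
\end{enumerate}
Under $\pi^\star$, equality holds in (ii) and (iii) for every $k$.
\end{lemma}
\begin{proof}
(i) By~\eqref{eq:predict} and the monotonicity of $\phi$, the best subset that omits $\psi$ has value $\phi^{r-s}(\Phi_s(k))$. By~\eqref{eq:measure}, including $\psi$ adds exactly $h_\psi$ to $F_r$, whatever the other packets are, and leaves room for $k-1$ of them.

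(ii) Every subset of the retained queue is a subset of $Q$ with at most $B$ elements. This gives the inequality. The policy $\pi^\star$ retains every prefix of its list of length at most $B$, so Lemma~\ref{lem:static} gives equality.

(iii) If $\psi$ is delivered and $R\subseteq Q\setminus\{\psi\}$ has at most $k$ elements, then $R\cup\{\psi\}$ is a candidate in $\Phi_s(k+1)$. If nothing is sent, then $\Phi'_s(k)=\Phi_s(k)\le\Phi_s(k+1)$. Now consider $\pi^\star$. If its queue is empty, the profile is constant and equality holds. Otherwise its retained packets $\psi_1,\ldots,\psi_n$ form a greedy list, and $\psi_1$ is delivered. By Lemma~\ref{lem:static}, the set $R=\{\psi_2,\ldots,\psi_{\min\{k+1,n\}}\}$ attains $\Phi_s(k+1)$.
\end{proof}

We write $S^\star(t)$ for the delivered set of $\pi^\star$, and $e^\star(t)$ for its error under the Kalman filter.

\begin{theorem}\label{th:main}
Suppose that arrivals are in order. For every $a\neq0$, every buffer size $B$, and every policy $\pi$, causal or not,
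\begin{equation}\label{eq:dom}
F_t(S^\star(t))\ge F_t(S^\pi(t))\qquad\text{for all }\omega\text{ and all }t\in[1,T].
\end{equation}
Moreover, if $e(t)$ is the error of any estimator used with $\pi$, then almost surely
\begin{equation}\label{eq:stoch}
\Prob\big(|e^\star(t)|>\epsilon\mid\omega\big)\le\Prob\big(|e(t)|>\epsilon\mid\omega\big)
\qquad\text{for all }\epsilon>0,\ t\in[1,T].
\end{equation}
\end{theorem}
\begin{proof}
Fix $\omega$ and run both policies. Let the arrivals of each slot join the queue one at a time, in nondecreasing order of stamp. At any moment, let $s$ be the largest stamp that has arrived, with $s=0$ initially. This value is the same under both policies. We claim that after every event
\begin{equation}\label{eq:inv}
\Phi^\star_s(k)\ge\Phi^\pi_s(k)\qquad\text{for all }k\ge0 .
\end{equation}

Initially both sides equal $1/P_0$. Since arrivals are in order, each arriving packet has a stamp $r\ge s$. Lemma~\ref{lem:profile}(i) then applies the same monotone map to both profiles, and so preserves~\eqref{eq:inv}. At a discarding step, Lemma~\ref{lem:profile}(ii) gives
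\[
(\Phi^\pi_s)'(k)\le\Phi^\pi_s(\min\{k,B\})\le\Phi^\star_s(\min\{k,B\})=(\Phi^\star_s)'(k).
\]
At a transmission step with $C(t)=1$, Lemma~\ref{lem:profile}(iii) gives
\[
(\Phi^\pi_s)'(k)\le\Phi^\pi_s(k+1)\le\Phi^\star_s(k+1)=(\Phi^\star_s)'(k).
\]
If $C(t)=0$, the transmission step changes neither profile. This proves~\eqref{eq:inv}. Just before slot $t$, either policy satisfies $F_t(S(t))=\phi^{t-s}(\Phi_s(0))$, and~\eqref{eq:dom} follows.

The set $S^\pi(t)$ is a function of $\omega$, which is independent of the Gaussian variables. Given $\omega$ and the delivered values, $x(t)$ is therefore Gaussian with variance $1/F_t(S^\pi(t))$. Among intervals of length $2\epsilon$, the one centered at the mean has the largest Gaussian probability. With $Z$ a standard Gaussian variable independent of $\omega$, we obtain
\[
\Prob\big(|e(t)|>\epsilon\mid\omega\big)\ge\Prob\Big(|Z|>\epsilon\sqrt{F_t(S^\pi(t))}\ \Big|\ \omega\Big),
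\]
with equality for the Kalman filter. Together with~\eqref{eq:dom}, this proves~\eqref{eq:stoch}.
\end{proof}

\begin{corollary}
With in-order arrivals, the VoI policy and the Kalman filter jointly minimize $\E\sum_{t=1}^T\ell_t(|e(t)|)$ for all nonnegative nondecreasing functions $\ell_t$. In particular they minimize~\eqref{eq:cost}, and their cost is at most that of any constant-gain filter under any policy.
\end{corollary}
\begin{proof}
By~\eqref{eq:stoch}, $|e^\star(t)|$ is stochastically no larger than $|e(t)|$ for each $t$.
\end{proof}

\section{Out-of-Order Arrivals}
The order of arrivals was used only to apply Lemma~\ref{lem:profile}(i). We now find how much the VoI policy can lose without it. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:sub}
The function $F_t$ is submodular: for $\psi\notin S$, the gain $F_t(S\cup\{\psi\})-F_t(S)$ is nonincreasing in $S$.
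\end{lemma}

\begin{theorem}\label{th:two}
Let $B=\infty$, and allow arbitrary arrivals. For every policy, every estimator and every $t$,
\[
\E[e^\star(t)^2\mid\omega]\le 2\,\E[e(t)^2\mid\omega].
\]
The constant $2$ cannot be reduced. There are also deterministic arrivals and link states for which no policy minimizes the mean squared error at all times.
\end{theorem}
\begin{proof}
Fix $\omega$ and $\pi$. Take $\psi\in S^\pi(t)\setminus S^\star(t)$, and let $s<t$ be the slot in which $\pi$ delivered it. Then $C(s)=1$, and $\psi$ was in the queue of $\pi^\star$ in that slot. The packet that $\pi^\star$ delivered maximized $F_s(S^\star(s)\cup\{\cdot\})$, and hence also $F_t(S^\star(s)\cup\{\cdot\})$. Lemma~\ref{lem:sub} gives
\begin{align*}
F_t(S^\star(t)\cup\{\psi\})-F_t(S^\star(t))
&\le F_t(S^\star(s)\cup\{\psi\})-F_t(S^\star(s))\\
&\le F_t(S^\star(s+1))-F_t(S^\star(s)).
\end{align*}
Distinct packets $\psi$ correspond to distinct slots $s$. Summing, and using submodularity again, we get
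\[
F_t(S^\pi(t))\le F_t(S^\pi(t)\cup S^\star(t))\le 2F_t(S^\star(t))-F_t(\emptyset).
\]
The bound follows, since $\E[e(t)^2\mid\omega]\ge1/F_t(S^\pi(t))$ and $\E[e^\star(t)^2\mid\omega]=1/F_t(S^\star(t))$.

For tightness, fix $k\ge2$ and $\lambda\in(0,1)$, and let $n$ be a multiple of $k!$. Take $a=\sigma^2=1$, $P_0=n^2$, and a link that always succeeds. In slot $n$, there arrive $k$ fresh packets with stamp $n$ and variance $n/\lambda$. For $j=1,\ldots,k$, a packet $o_j$ with stamp $n-n/j$ and variance $1$ arrives in slot $n+j-1$.

Given a nonempty set of the packets $o_i$ whose newest member is $o_j$, the conditional variance of $x(n)$ lies between $n/j$ and $n/j+1$. Hence, for $0\le l\le k$ and $n\to\infty$,
\[
nF_{n+l}(S)\to\max\{j:o_j\in S\}+\lambda\cdot\#\{\text{fresh packets in }S\},
\]
where $\max\emptyset=0$. For large $n$, once $o_1,\ldots,o_{j-1}$ have been delivered, $o_j$ is the unique best choice in slot $n+j-1$. So $\pi^\star$ delivers $o_1,\ldots,o_k$, and its limit at time $n+k$ is $k$. Sending $k-1$ fresh packets and then $o_k$ gives $k+\lambda(k-1)$. The ratio approaches $2$ as $k\to\infty$ and $\lambda\to1$.

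Finally, a policy that is optimal at all times must make the unique best choice in each of these slots. It then agrees with $\pi^\star$, and is not optimal at time $n+k$.
\end{proof}

\section{Filters with a Constant Gain}
We now return to the setting of~\cite{skk}. The buffer is infinite and nothing is discarded. The $C(t)$ are i.i.d.\ with mean $p\in(0,1]$, and are independent of the arrivals. Policies are causal and \emph{non-idling}, that is, they transmit whenever the queue is nonempty. The queue length, and the indicator $D(t)$ of a delivery in slot $t$, are then the same under all policies.

Fix $K\ne0$. The filter, in the form used in the appendix of~\cite{skk}, is
\[
\hat x(t+1)=a\hat x(t)+D(t)\,aK\big(a^{t-t_{u(t)}}y_{u(t)}-\hat x(t)\big),
\]
and we start it at $\hat x(1)=0$. With $\xi_\psi(t):=x(t)-a^{t-t_\psi}y_\psi$, the error satisfies
\begin{equation}\label{eq:err}
e(t+1)=a(1-KD(t))\,e(t)+aKD(t)\,\xi_{u(t)}(t)+w(t).
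\end{equation}
Put $b:=a^2$, $\beta:=a^2(1-K)^2$ and $m(t):=b-(b-\beta)D(t)$. The variance $I_\psi(t)$ of $\xi_\psi(t)$ obeys
\begin{equation}\label{eq:I}
I_\psi(t_\psi)=\sigma_\psi^2,\qquad I_\psi(t+1)=bI_\psi(t)+\sigma^2 .
\end{equation}
The index of~\cite{skk} is $bK^2I_\psi(t)+\sigma^2$, so its policy $\pi_{idx}$ sends a packet with the least $I_\psi(t)$. The analysis there treats $e(t)$ and $\xi_{u(t)}(t)$ as uncorrelated. This replaces $\E[e^2(t)\mid\omega]$ by the solution of
\begin{equation}\label{eq:v}
v(1)=\E x^2(1),\qquad v(t+1)=m(t)v(t)+D(t)\,bK^2I_{u(t)}(t)+\sigma^2 .
\end{equation}
We treat both costs. Call $\pi_{idx}$ \emph{always optimal} for a cost if it minimizes that cost among causal non-idling policies, for every horizon, every set of sources and every arrival process.

\begin{theorem}\label{th:gain}
In the setting of this section, with $aK\ne0$:
\begin{enumerate}
\item[(a)] $\pi_{idx}$ is always optimal for $\E\sum_{t=1}^Tv(t)$ if and only if
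\begin{equation}\label{eq:sharp}
p\,a^2K(2-K)\le\max\{1-a^2,0\}.
\end{equation}
\item[(b)] $\pi_{idx}$ is always optimal for $\E\sum_{t=1}^Te^2(t)$ if and only if $K=1$ and $a^2\le1/(1+p)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first compare an arbitrary policy $\pi$ with $\pi_{idx}$ on a fixed $\omega$. Let $Q(T)$ be the set of packets left at the end, and put $D(T)=0$. Define
\[
z(t):=\sum_{\psi\in Q^{idx}(t)}I_\psi(t)-\sum_{\psi\in Q^\pi(t)}I_\psi(t),\qquad
\delta(t):=v^\pi(t)-v^{idx}(t).
\]

We claim that $z(t)\ge0$. By~\eqref{eq:I}, ranking packets by $I_\psi(t)$ is the same as ranking them by $I_\psi(T)$. Fix $\theta$, and let $N(t)$ count the packets in $Q(t)$ with $I_\psi(T)\le\theta$. At least $\max\{N(t)-C(t),0\}$ of them remain after slot $t$, and exactly that many remain under $\pi_{idx}$. By induction, $N^{idx}(t)\le N^\pi(t)$ for all $t$ and $\theta$. The two queues have equal length. So, for each $j$, the $j$-th smallest index in $Q^{idx}(t)$ is at least the $j$-th smallest in $Q^\pi(t)$. This proves the claim.

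By~\eqref{eq:I}, $z(t+1)=bz(t)+bD(t)\big(I_{u^\pi(t)}(t)-I_{u^{idx}(t)}(t)\big)$. Then~\eqref{eq:v} gives
\[
\delta(t+1)=m(t)\delta(t)+K^2\big(z(t+1)-bz(t)\big).
\]
Hence $\eta:=\delta-K^2z$ satisfies $\eta(1)=0$ and $\eta(t+1)=m(t)\eta(t)-K^2(b-\beta)D(t)z(t)$. Solving this recursion and summing yields
\begin{equation}\label{eq:identity}
\sum_{t=1}^T\delta(t)=K^2\sum_{t=1}^Tz(t)\big[1-(b-\beta)D(t)G(t)\big],\qquad
G(t):=\sum_{s=t+1}^T\ \prod_{j=t+1}^{s-1}m(j).
\end{equation}
Note that $b-\beta=a^2K(2-K)$.

\emph{Sufficiency in (a)}: If $\beta\ge b$, every term of~\eqref{eq:identity} is nonnegative. If $\beta<b$, then~\eqref{eq:sharp} forces $b<1$, so $G(t)\le1/(1-b)$. For $t<T$ we have $D(t)\le C(t)$, and $C(t)$ is independent of $z(t)$ by causality. Therefore
\[
\E\sum_{t=1}^T\delta(t)\ge K^2\Big(1-\frac{p(b-\beta)}{1-b}\Big)\sum_{t=1}^T\E z(t)\ge0 .
\]

\emph{Necessity in (a)}: Suppose that~\eqref{eq:sharp} fails, so that $\beta<b$. Let two packets arrive in slot $1$, with values $I_\psi(1)$ that differ by $\Delta>0$, and let nothing arrive later. Let $\pi$ try the packet of larger index in slot $1$, and follow $\pi_{idx}$ afterwards.

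For $t\ge2$, we have $z(t)=b^{t-1}\Delta$ on the event $\{C(1)=1,\ C(2)=\cdots=C(t-1)=0\}$, and $z(t)=0$ otherwise. On this event a delivery in slot $t$ empties the queue, and then $G(t)=g_{T-t}$, where $g_n:=\sum_{j=0}^{n-1}b^j$. With $q:=1-p$ and $n:=T-2$, identity~\eqref{eq:identity} gives
\[
\E\sum_{t=1}^T\delta(t)=K^2\Delta\,pb\sum_{k=0}^n(qb)^k\big[1-p(b-\beta)g_{n-k}\big].
\]
If $b<1$, dominated convergence shows that the last sum tends to $\big(1-p(b-\beta)/(1-b)\big)/(1-qb)<0$ as $n\to\infty$. If $b\ge1$, the sum is at most $\sum_{k=0}^n(qb)^k-p(b-\beta)g_n$. The first term here is $o(g_n)$, because $q^k\to0$, $g_n\to\infty$ and $g_{n+1}=1+bg_n$. In both cases $\pi$ is strictly better than $\pi_{idx}$ for large $T$.

\emph{Part (b)}: If $K=1$, the term in $e(t)$ vanishes from~\eqref{eq:err} at each delivery. Then $v(t)=\E[e^2(t)\mid\omega]$, and part (a) gives the condition $pa^2\le1-a^2$.

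Now let $K\ne1$ and $T=2$. Let packets $\psi_0,\psi_1$ with stamps $0,1$ arrive in slot $1$. Since $e(1)=x(1)$, we have $\E[e(1)\xi_{\psi_0}(1)]=\sigma^2$ and $\E[e(1)\xi_{\psi_1}(1)]=0$. By~\eqref{eq:err}, the cost of sending $\psi_0$ minus the cost of sending $\psi_1$ equals $pbK^2(d+c)$, where
\[
d:=I_{\psi_0}(1)-I_{\psi_1}(1)=\sigma^2+b\sigma_{\psi_0}^2-\sigma_{\psi_1}^2,\qquad
c:=\frac{2\sigma^2(1-K)}{K}\ne0 .
\]
The two sensor variances can be chosen to give $d$ any real value. For $d=-c/2$, the numbers $d$ and $d+c$ have opposite signs, so $\pi_{idx}$ sends the strictly worse packet.
\end{proof}

For $p\le1/2$, condition~\eqref{eq:sharp} is strictly weaker than~\eqref{eq:skk}. It admits every gain when $a^2\le1/(1+p)$. On the other hand, $a^2=2/3$, $K=2/5$ and $p=1$ satisfy~\eqref{eq:skk} but violate~\eqref{eq:sharp}. For $p=1$ and $|a|<1$, inequality~\eqref{eq:sharp} does appear as an intermediate step in the appendix of~\cite{skk}. It is there replaced by the bound on $K$ in~\eqref{eq:skk}, which does not imply it.

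\section{Multiple Processes Sharing a Common Link}
Consider $N$ independent processes as in Section~\ref{sec:setup}. Each has its own parameters, sources, infinite queue and destination. In each slot the node transmits at most one packet in total, and a packet from queue $i$ is delivered if $C_i(t)=1$. In~\cite{skk}, this problem is decomposed under the restriction that the queue to be served is drawn i.i.d.\ in each slot. Because Theorem~\ref{th:main} holds on every channel path, we can allow any rule for choosing the queue.

\begin{theorem}\label{th:multi}
Suppose that the arrivals to each queue are in order. Given any policy $\pi$ and any estimators, let $\pi^\dagger$ serve the same queue as $\pi$ in every slot, choose the packet by the VoI rule, and use Kalman filters. Then~\eqref{eq:stoch} holds for every process, with $\pi^\dagger$ in place of $\pi^\star$. If $\pi$ is causal, so is $\pi^\dagger$.
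\end{theorem}
\begin{proof}
Let $\tilde C_i(t)=C_i(t)$ if $\pi$ transmits from queue $i$ in slot $t$, and $\tilde C_i(t)=0$ otherwise. This sequence is a function of $\omega$. Apply Theorem~\ref{th:main} to process $i$ with the link states $\tilde C_i(t)$.

By induction, each queue is at least as long under $\pi^\dagger$ as under $\pi$. Thus $\pi^\dagger$ has a packet to send whenever $\pi$ transmits, and sees the same acknowledgements. It can therefore simulate a causal $\pi$ online.
\end{proof}

The joint design thus reduces to deciding which queue to serve. We do not solve that remaining problem.

\section{Conclusion}
For a scalar Gauss--Markov process with in-order arrivals, and for scheduling that does not read the measured values, a greedy rule solves the joint filtering and scheduling problem on every arrival and channel path. Its index is the precision that a packet adds to what the destination already has. Open questions include the best worst-case factor attainable by a causal policy under out-of-order arrivals, an efficient optimal scheduler for the actual error of a general constant-gain filter, and extensions to vector processes and multihop networks.

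\section{Appendix}
\subsection{Proofs of Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:impl}]
Let $s$ be the largest stamp seen so far, and compute the numbers $L_k$ of Lemma~\ref{lem:static} at time $s$. Store $L_0$, and store the pair $(L_{k-1},L_k)$ with $\psi_k$.

Delivering the first packet or discarding the last leaves a greedy list, and leaves the other pairs unchanged. After a delivery, $L_0$ is replaced by $L_1$. Increasing $s$ by one applies $\phi$ to all stored numbers and preserves the list.

When $\psi$ arrives, first increase $s$ to $t_\psi$. By~\eqref{eq:measure}, the gain of $\psi$ is then $h_\psi$ in every position, and $\psi$ does not change the gain of any other packet. Let $j$ be the last position with $L_j-L_{j-1}\ge h_\psi$, or $j=0$ if there is none. Since the increments are nonincreasing, $j$ can be found by binary search, and inserting $\psi$ after position $j$ gives a greedy list. The new packet receives the pair $(L_j,L_j+h_\psi)$, and $h_\psi$ is added to both entries of every later pair.

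Keep the list in a balanced binary tree. Both $\phi$ and $z\mapsto z+h_\psi$ are fractional linear maps, so any composition of them is represented by a $2\times2$ matrix. Record a map that applies to a whole subtree at the root of that subtree, and pass it to the children only when the node is visited or rotated. A suffix of the list is a union of $O(\log(n+2))$ nodes and subtrees. Hence a search, an insertion, a deletion and a suffix update each take $O(\log(n+2))$ operations. Applying $\phi$ to the whole list takes $O(1)$ operations, and is done at most $T$ times.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
The function $F_0(S)=1/P_0+h(S)$ has constant gains. For $t\ge1$, we have $F_t(S)=\phi(F_{t-1}(S^-))+h(S^0)$, in the notation of~\eqref{eq:split}. A packet with stamp $t$ has the constant gain $h_\psi$.

Let $t_\psi<t$, $S\subseteq R$ and $\psi\notin R$. Put $u=F_{t-1}(S^-)$ and $u'=F_{t-1}(R^-)$, so that $u\le u'$. Let $d,d'$ be the gains in $F_{t-1}$ from adding $\psi$ to $S^-$ and $R^-$. By induction $d\ge d'\ge0$. Since $\phi$ is increasing and concave,
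\[
\phi(u+d)-\phi(u)\ge\phi(u+d')-\phi(u)\ge\phi(u'+d')-\phi(u').\qedhere
\]
\end{proof}

\end{document}
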